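# Optimal Memory and Pass Complexity of Hinge Loss Training for Massive Data Classification

Claude

*Autonomous unpublished manuscript*

This document has five parts. In Appendix A, we state Theorem 1, which determines the memory needed to train a hinge loss classifier in a given number of passes over the data. Appendix B collects local estimates for the empirical risk. In Appendix C, we construct the training algorithm, and in Appendix D we prove a matching lower bound for all algorithms. In Appendix E, we obtain the sharp memory exponent for finding the median of a randomly ordered stream.

## Appendix A The model and the main result

Yu, Han, Tang and Wu [1] assign the hidden layer $\Phi(x)=(\sigma(\alpha_j\cdot x-b_k))_{j,k}\in\mathbb R^N$ in advance and minimize the empirical hinge risk by ADMM. They report that the iteration count levels off as the sample size $m$ grows. Each iteration is a pass over the data, and ADMM carries $2m$ auxiliary numbers between passes. We ask how many passes are needed when the memory is much smaller than the data.

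Let $z_i=(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\le m$, be independent with law $\rho$. Put

$$F_D(\mu)=\frac1m\sum_{i=1}^m\ell(\mu,z_i),\qquad \ell(\mu,z)=r(\mu,z)_++c_0\cdot\mu,\qquad r(\mu,z)=b(z)-a(z)\cdot\mu. \tag{A1}$$

The model of [1] is $a=y\Phi(x)$, $b=1$, $c_0=0$. The sample median is the case $d=N=1$, $a=1$, $b=x$, $c_0=1/2$.

**Assumption 1.** The law $\rho$ has densities $\rho_y(x)$ vanishing outside the closed unit ball $\mathbb B^d$, the functions $a,b$ are $C^2$ in $x$, and $F=\mathbb EF_D$ has a minimizer $\mu^*$. With $M_y=\{x\in\mathbb B^d:r(\mu^*,x,y)=0\}$, the following hold.

1. In a neighborhood of $M_y$, the density $\rho_y$ is Lipschitz, $a\ne0$, and $\nabla_xr(\mu^*,\cdot,y)\neq0$.
2. The matrix $H=\sum_y\int_{M_y}aa^T\rho_y\,|\nabla_xr|^{-1}\,d\mathcal H^{d-1}$ is positive definite.
3. For $\pi=(a,b)/|a|$ and $x,x'$ near $M_y$, we have $|x-x'|\le C\min_\pm|\pi(x,y)\pm\pi(x',y)|$.

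The first two conditions are the usual kind of nondegeneracy in the asymptotic theory of support vector machines [11]. For the model of [1], the third follows from $|\Phi(x)-\Phi(x')|\ge c|x-x'|$. It therefore holds when $\sigma'>0$ and the $\alpha_j$ span $\mathbb R^d$.

A *$(p,S)$-algorithm* reads $z_1,\dots,z_m$ in this order $p$ times and keeps at most $S$ bits between consecutive samples. Each update may be any measurable function of the memory, the current sample, the time and a random string. The output $\tilde\mu$ is a function of the final memory and the random string. Its *error* is $F_D(\tilde\mu)-\min F_D$. Write $L=\log m$ and

$$S_p=m^{\frac{d}{(d+1)2^p-2}},\qquad \varepsilon_p(S)=m^{-2+2^{-p}}\,S^{-2(1-2^{-p})/d}. \tag{A2}$$

**Theorem 1.** Let Assumption 1 hold and fix $q\ge2$. There is a constant $C$ such that the following hold for all large $m$ and all $p\ge1$.

(a) If $S\ge L^CS_p$, some $(p,S)$-algorithm has error at most $m^{-q}$ with probability at least $1-1/m$.

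(b) If $L^C\le S\le S_p$, some $(p,S)$-algorithm has error at most $L^C\varepsilon_p(S)$ with probability at least $1-1/m$.

(c) If $1\le S\le L^{-C}S_p$, every $(p,S)$-algorithm has error greater than $\max\{m^{-2},L^{-C}\varepsilon_p(S)\}$ with probability at least $1-C/L$.

The algorithms in (a) and (b) are deterministic and do not know $\rho$. The bound (c) holds even for randomized algorithms that know $\rho$.

The only error in (a) is rounding, so $S_p$ is the threshold for exact training. Its exponent depends on the input dimension $d$ and not on the width $N$. For $d=2$, the thresholds for one, two and three passes are $m^{1/2}$, $m^{1/5}$ and $m^{1/11}$. Since $m^{2^{-p-1}}\le S_p\le m^{2^{-p}}$, the least number of passes for exact training with $L^{2C}\le S\le m$ bits is

$$\log_2\frac{\log m}{\log S}+O(1). \tag{A3}$$

Thus a bounded number of passes suffices if and only if the memory is at least a fixed power of $m$.

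The closest earlier work concerns the median of a randomly ordered stream. Munro and Paterson [2] found the one-pass threshold $\sqrt m$. Guha and McGregor [3] showed that $O(\log\log m)$ passes suffice with polylogarithmic memory, and Chakrabarti, Jayram and Pătraşcu [4] showed that this order is necessary. The best $p$-pass lower bound known to us [5] has a memory exponent of order $1/(p2^p)$. One-pass approximate selection is treated in [6]. For linear programs in adversarial order, memory $m^{\Omega(1/p)}$ is necessary [7]. In statistics, Portnoy and Koenker [8] aggregate the samples whose residual sign is already known, and [9,10] reach statistical accuracy by a few rounds of smoothing. Our algorithm uses both ideas.

Compared with these works, Theorem 1 gives the exact exponent for every $p$ and $d$, and the optimal error below the threshold. Its lower bound holds for each distribution satisfying Assumption 1.

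We keep $d$ and $N$ fixed, allow the powers of $L$ to depend on them, and do not count running time. The smoothness assumption excludes ReLU. The theorem concerns optimization error, which already falls below the statistical level $1/m$ after one pass.

## Appendix B Local behavior of the empirical risk

Constants $c,C$ do not depend on $m,p,S$, and $m$ is large. An event holds *w.h.p.* if it fails with probability at most $L^Cm^{-3}$. We only intersect polylogarithmically many such events. Let $g(\mu,z)=c_0-a(z)\mathbf 1\{r(\mu,z)>0\}$, which is a subgradient of $\ell$.

By the implicit function theorem, $M_y$ is covered by finitely many charts in which one coordinate of $x$ is replaced by $r(\mu,x,y)$, or by $r/|a|$. For $\mu$ in a small ball $U$ around $\mu^*$, the inverse maps and their Jacobians are jointly Lipschitz in $\mu$ and the new coordinates. These charts give the following facts, uniformly on $U$.

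- $\nabla^2F$ is Lipschitz and $\nabla^2F(\mu^*)=H$.
- $\mathbb P(|r|\le h)\le Ch$, and the measure $\mathbb E[a\mathbf 1\{r\in dt\}]$ has a Lipschitz density on $[-c,c]$.
- $\mathbb P(|x-x_0|\le\varrho,\ r/|a|\in I)\le C\varrho^{d-1}|I|$ for intervals $I\subset[-c,c]$.
- For $\theta\le1$, the set $\{x\in\mathbb B^d:|r|\le h\}$ is covered by $C(h+\theta)\theta^{-d}$ cubes of side $\theta$.

Let $\Psi(t)=\mathbb E(t+\xi)_+$ with $\xi$ standard normal, and put $\ell_s=s\Psi(r/s)+c_0\cdot\mu$.

**Lemma 1.** Take $n\le m$ independent samples and fix $s\in[m^{-3},1/L]$. W.h.p., for all $\mu\in U$, $h\ge0$, $x_0\in\mathbb B^d$, $\varrho\le C$ and intervals $I\subset[-c,c]$,

$$\#\{i:|r(\mu,z_i)|\le h\}\le C(nh+L), \tag{B1}$$

$$\#\{i:|x_i-x_0|\le\varrho,\ r(\mu,z_i)/|a(z_i)|\in I\}\le C(n\varrho^{d-1}|I|+L), \tag{B2}$$

$$\Big|\sum_i(\nabla\ell_s-g)(\mu,z_i)\Big|\le C(\sqrt{Lns}+ns^2+L). \tag{B3}$$

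*Proof.* A summand in (B3) is $a$ times an odd function of $r/s$ with Gaussian tails. Its mean is $O(s^2)$ and its variance is $O(s)$. Bernstein's inequality and a union bound give all three estimates on a parameter grid of mesh $m^{-10}$. Each set in (B1) and (B2) lies in a slightly larger set with grid parameters. In (B3), moving $\mu$ to the grid changes the smooth terms negligibly and, by (B1), changes at most $CL$ indicators. ∎

**Lemma 2.** Let $L^{10}\le n\le m$, and let $(z_i,z_i')$, $i\le n$, be independent pairs with both marginals $\rho$, possibly with $z_i=z_i'$. Let $F_n$ and $g_n$ be the averages of $\ell$ and $g$ over these $2n$ points. W.h.p., $F_n$ has a minimizer, and every minimizer $\hat\mu$ satisfies $|\hat\mu-\mu^*|\le C\sqrt{L/n}$. Moreover, for $\mu\in U$ and $\delta=|\mu-\hat\mu|$,

$$|g_n(\mu)-H(\mu-\hat\mu)|\le C(\sqrt{L\delta/n}+L/n+\delta^2). \tag{B4}$$

Hence $F_n(\mu)-F_n(\hat\mu)\le C\max\{\delta,L/n\}^2$, and for $\delta\ge CL/n$,

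$$|g_n(\mu)|\ge c\delta,\qquad F_n(\mu)-F_n(\hat\mu)\ge c\delta^2. \tag{B5}$$

*Proof.* The increment $g(\mu,z)-g(\mu',z)$ has variance at most $C|\mu-\mu'|$. The argument of Lemma 1 gives $|g_n(\mu^*)|\le C\sqrt{L/n}$ and, on $U\times U$,

$$|(g_n-\nabla F)(\mu)-(g_n-\nabla F)(\mu')|\le C(\sqrt{L|\mu-\mu'|/n}+L/n).$$

Thus $g_n$ points outward on a sphere of radius $C\sqrt{L/n}$ around $\mu^*$. By convexity, minimizers exist and lie inside it. Two subgradients at $\hat\mu$ differ only through samples with $r=0$, so $|g_n(\hat\mu)|\le CL/n$ by (B1). Taking $\mu'=\hat\mu$ proves (B4). The other claims follow from (B4) and its integral along a segment, once $U$ is small enough. ∎

## Appendix C The training algorithm

For $0<\theta\le1$, define

$$\nu_j=\theta(\sqrt m/\theta)^{2^{-j}},\qquad\text{so that}\quad \nu_0=\sqrt m,\quad \nu_j=\sqrt{\theta\nu_{j-1}}. \tag{C1}$$

If $\theta=S_p^{-1/d}$, then $\nu_{p-1}=S_p$. If $\theta=S^{-1/d}$, then $(\nu_p/m)^2=\varepsilon_p(S)$.

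With about $\theta^{-d}$ bits, pass $j$ will locate the minimizer to within about $\nu_j/m$. The required compression uses local moments, as in the fast Gauss transform [12].

**Lemma 3.** Let $\mu_0\in U$, $h\le L^{-2}$ and $s=\theta h\ge m^{-3}$. In one reading of at most $m$ samples, one can form a *summary* of $L^C\theta^{-d}$ bits that determines $\sum_i\ell_s(\mu,z_i)$ on the ball $B(\mu_0,h)$ to within $m^{-q-5}$.

*Proof.* If $|r(\mu_0,z)|>Lh$, then $\ell_s(\cdot,z)$ is affine on the ball up to $e^{-cL^2}$. We keep the sum of these affine functions.

For the other samples, put $v=(r(\mu_0,z)/s,\ a(z)/\theta)$, so that

$$r(\mu,z)/s=v\cdot(1,-(\mu-\mu_0)/h).$$

Group them by the integer part of $v$. Their inputs lie in $C(Lh+\theta)\theta^{-d}$ cubes of side $\theta$. In each cube, the integer part takes at most $C\min\{L/\theta,1/h\}$ values. So there are at most $CL\theta^{-d}$ groups.

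For each group, store the moments of the fractional part of $v$ up to degree $\lceil L\rceil$, with $CL$ bits each. They determine the sum of the Taylor polynomials of $\Psi$ about the value given by the integer part. Since $|\Psi^{(k)}|\le C\sqrt{k!}$ for $k\ge1$, each remainder is at most $C^L/\sqrt{\lceil L\rceil!}$. This is smaller than any fixed power of $1/m$. ∎

**Algorithm C1** Training in $p$ passes

**Input:** the stream and $\theta\in[m^{-1/2},1]$. Stored numbers are rounded to $CL$ bits.

1. **First pass.** Divide the stream into epochs of sizes $m_k=2^k\lceil L^{10}\rceil$, truncating the last. Store epoch $0$, and let $\mu_1$ minimize its loss on $B(0,L)$. For $k\ge1$, summarize epoch $k$ on $W_k=B(\mu_k,h_k)$, where $h_k=L/\sqrt{m_k}$, and let $\mu_{k+1}$ minimize this summary on $W_k$. Finally, let $\mu^{(1)}$ minimize the sum of the stored loss and all summaries on $\bigcap_kW_k$.
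2. **Pass $j\ge2$.** Summarize the whole stream on $B(\mu^{(j-1)},L^4\max\{\nu_{j-1},1\}/m)$. Let $\mu^{(j)}$ minimize the summary there.
3. **Exact variant.** In pass $p$, also store every sample with $|r(\mu_0,z)|\le Lh$, where $B(\mu_0,h)$ is the current ball, and sum the affine losses of the others. Minimize this unsmoothed objective instead.

**Output:** $\mu^{(p)}$.

*Proof.* [Proof of Theorem 1(a),(b)] Since $S_p\le e$ when $2^p\ge L$, we may assume $2^p\le2L$. The algorithm aborts if it exceeds its memory, which does not happen on the events used below.

We use one consequence of (B5). Suppose that $\tilde F-F_n$ is $\beta$-Lipschitz on $U$, with $\beta\ge L/n$. Then

$$\mu\in U,\quad \tilde F(\mu)\le\tilde F(\hat\mu)+\beta^2\quad\Longrightarrow\quad|\mu-\hat\mu|\le C\beta. \tag{C2}$$

We first show that $|\mu_k-\mu^*|\le h_k/2$. For $k=1$ this follows from Lemma 2. If it holds for a complete epoch $k$, then $W_k$ contains the minimizers for that epoch. By (B3), we can apply (C2) with $\beta=C/\sqrt{m_k}$. Hence $|\mu_{k+1}-\mu^*|\le C\sqrt{L/m_k}\le h_{k+1}/2$.

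Consequently every $W_k$ contains a fixed minimizer $\hat\mu$ of $F_D$. Summing (B3) over the epochs and using (C2) gives $m|\mu^{(1)}-\hat\mu|\le C(L\nu_1+L^3)$. This starts an induction for

$$m|\mu^{(j)}-\hat\mu|\le L^4\max\{\nu_j,1\}. \tag{C3}$$

Indeed, the ball of pass $j\ge2$ contains $\hat\mu$. By (B3) and (C2), the left side of (C3) is at most $C(\sqrt{L^5\theta\max\{\nu_{j-1},1\}}+L)$.

For (b), take $\theta^{-d}=S/L^C$, and combine (C3) with Lemma 2. For (a), take $\theta^{-d}=S_p$ and use the exact variant. By (B1), it stores at most $L^C\nu_{p-1}=L^CS_p$ samples. Up to rounding, its objective equals $F_D$ on a set containing $\hat\mu$. ∎

## Appendix D Proof of the lower bound

The main tools are round elimination in the spirit of [4], Lindeberg's replacement method, and an orthogonality estimate for thin slabs. We hide independent signs in $p+1$ groups of samples. The last group in the stream moves the minimizer by about $\nu_0/m$. The preceding group is first read before this movement is known, so the memory cannot retain its effect at the correct location. That effect, of size about $\nu_1/m$, is still unknown when the second pass begins, and the argument repeats.

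### Appendix D.1 The hidden signs

Set

$$\Lambda=L^{2N+10},\quad \theta=S^{-1/d}\Lambda^{-3},\quad n_j=\nu_j/\Lambda^2,\quad s_j=\Lambda^2n_j^2/m,\quad w_*=\Lambda^2\theta^{(1-d)/2}.$$

Assume $S\le\Lambda^{-3d-10}S_p$. The quantity $\theta^d\nu_{p-1}$ is proportional to a power of $\theta$ with exponent at least $d$, and it equals $1$ at $\theta=S_p^{-1/d}$. Hence it is at least $\Lambda^{10}$. By (C1),

$$n_0\ge\dots\ge n_p\ge\Lambda w_*,\qquad s_j\le\Lambda^{-2},\qquad ms_j=\theta n_{j-1}\quad(j\ge1). \tag{D1}$$

Also $S_p\ge\Lambda$, so $p\le C\log L$.

Place groups $p,p-1,\dots,0$ in the stream, in this order. Group $j$ has one block for each scale $w=w_*,2w_*,4w_*,\dots$ not exceeding $n_j$, in increasing order. This block consists of $\lceil w^2/s_j\rceil$ consecutive positions. A group has at most $L$ blocks and $3m/\Lambda^2$ positions, so all groups fit. Number the blocks $B_1,\dots,B_J$ in stream order, and let $w_k$ be the scale of $B_k$.

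For each position $i$ in group $j$, draw $z_i^+=(x,y)$ from $\rho$ and a uniform unit vector $\zeta\in\mathbb R^d$. Put $z_i^-=(x+s_j\zeta,y)$ with probability $\min\{1,\rho_y(x+s_j\zeta)/\rho_y(x)\}$, and $z_i^-=z_i^+$ otherwise. This Metropolis rule makes the pair exchangeable. An independent fair sign $\omega_i$ selects $z_i=z_i^{\omega_i}$. The resulting stream is i.i.d. with law $\rho$. The *base data* $\mathcal B$ consist of all pairs, all samples outside the blocks, and the random string of the algorithm.

Let $F^{k}$ be the average of $F_D$ over the signs in $B_1,\dots,B_k$. Let $T_k$ be $m$ times its minimizer of least norm, or $0$ if there is none. Thus $T_k$ does not depend on those signs, and Lemma 2 applies to every $F^k$. Let $V_j$ be the $T_k$ for which exactly groups $0,\dots,j$ are left unaveraged. In particular, $V_p=T_0=m\hat\mu$ and $V_{-1}=T_J$.

### Appendix D.2 The effect of one block

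Put $a_i=a(z_i^+)$ and $\kappa_i=r(\mu^*,z_i^+)-r(\mu^*,z_i^-)$. In group $j$,

$$|\kappa_i|\le Cs_j,\qquad |r(\mu,z_i^+)-\kappa_i-r(\mu,z_i^-)|\le Cs_j|\mu-\mu^*|. \tag{D2}$$

Define

$$\psi_i(t)=\mathbf 1\{r(t/m,z_i^+)>0\}-\mathbf 1\{r(t/m,z_i^+)>\kappa_i\},\qquad Z_k(t)=\tfrac12H^{-1}\sum_{i\in B_k}\omega_ia_i\psi_i(t).$$

The matrix $Q=\mathbb E|\zeta_1|\sum_y\int_{M_y}aa^T\rho_y\,d\mathcal H^{d-1}$ is positive definite because $H$ is. Let $G,G'$ be centered Gaussian vectors with covariance $\frac14H^{-1}QH^{-1}$, independent of each other and of everything else. In Lemmas 4–6, $B_k$ belongs to group $j$, and we write $w=w_k$, $s=s_j$ and $V'=V_{j-1}+w_*G'$.

**Lemma 4.** W.h.p., $|T_{k-1}-T_k-Z_k(V')|\le CLw/\Lambda$.

*Proof.* By (B4) for $F^k$, the subgradient of $mF^{k-1}$ at $T_k/m$ equals $Y+O(L)$, where

$$Y=\tfrac12\sum_{i\in B_k}\omega_i\big(g(T_k/m,z_i^+)-g(T_k/m,z_i^-)\big).$$

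The coefficients do not depend on the signs in $B_k$. Each is $O(s)$ unless $|r(T_k/m,z_i^+)|\le Cs$, so their squares sum to at most $Cw^2$ by (B1). Hoeffding's inequality gives $|Y|\le Cw\sqrt L$. Now (B5) and (B4) for $F^{k-1}$ yield

$$|T_{k-1}-T_k|\le Cw\sqrt L,\qquad T_{k-1}-T_k=-H^{-1}Y+O(L\sqrt w+Lw^2/m).$$

The remainder is $O(Lw/\Lambda)$, since $\Lambda^2\le w\le\sqrt m$. Summing the first bound over the group gives $|T_k-V'|\le Cn_j\sqrt L$.

By this bound and (D2), the coefficient of $\omega_i$ in $Y+HZ_k(V')$ is $O(s)$ unless

$$\min_\pm|r(T_k/m,z_i^\pm)|\le C\sqrt L\,(n_j/m+s/\sqrt m)\le C\sqrt L\,s/\Lambda^2.$$

By (B1), the squares of these coefficients sum to at most $CLw^2/\Lambda^2$. They are again independent of the signs in $B_k$, so Hoeffding's inequality finishes the proof. ∎

Let $\mathcal T$ be the class of functions on $\mathbb R^N$ whose derivatives of orders $0$ to $3$ are bounded by $1$. Put $\mathsf d(X,X')=\sup_{\varphi\in\mathcal T}|\mathbb E\varphi(X)-\mathbb E\varphi(X')|$.

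**Lemma 5.** W.h.p., the base data have the following property. For uniform signs and all $t$ with $|t/m-\mu^*|\le L/\sqrt m$, we have $\mathsf d(Z_k(t)/w,G)\le CL/\Lambda$.

*Proof.* We have $|\psi_i(t)|=1$ when $r(t/m,z_i^+)$ lies between $0$ and $\kappa_i$. Given $\zeta$, accepted moves near $M_y$ have density $\rho_y+O(s)$ and satisfy $\kappa_i=-s\zeta\cdot\nabla_xr+O(s^2)$. Integration in the charts of Appendix B gives

$$\mathbb E\big[a_ia_i^T|\psi_i(t)|\big]=s\big(Q+O(s+L/\sqrt m)\big).$$

Bernstein's inequality on a grid, with (B1) and (D2) between grid points, then gives uniformly in $t$

$$\sum_{i\in B_k}a_ia_i^T|\psi_i(t)|=w^2\big(Q+O(L/\Lambda)\big).$$

There are at most $Cw^2$ nonzero terms. Replacing their signs one at a time by standard normal variables costs $C/w$ in $\mathsf d$. Correcting the covariance costs $CL/\Lambda$. ∎

### Appendix D.3 What the memory retains

Record the memory states on entering and leaving $B_k$ in the first $j$ passes. Let $A_k$ be the set of sign vectors on $B_k$ that carry each recorded entry state to the corresponding exit state. It is determined by this record and $\mathcal B$.

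Fix $\mathcal B$ and all signs outside $B_k$. By induction over the passes, the vectors in $A_k$ are exactly those that reproduce the record. They also reproduce the run outside $B_k$ until this block is read again. Hence the possible sets $A_k$ partition the sign cube into at most $2^{jS}$ parts, and given the record, the signs are uniform on $A_k$. Define

$$\Delta_k(t)=\mathsf d(Z_k(t)/w,G),\quad\text{computed for signs uniform on }A_k.$$

**Lemma 6.** Fix a smooth probability density $\chi$ supported in $\{|u|\le2\}$ and positive on $\{|u|\le1\}$. If $j\ge1$ and $R=Ln_{j-1}$, then

$$\mathbb E\int\Delta_k(V_{j-2}+Ru)\chi(u)\,du\le CL\Lambda^{-1/2}.$$

*Proof.* Condition on $\mathcal B$ and all signs outside $B_k$. This fixes $t_0=V_{j-2}$. Discarding an event of negligible probability, we assume that $|t_0/m-\mu^*|\le C\sqrt{L/m}$, that Lemma 5 holds, and that (B1) and (B2) hold for $(z_i^+)_{i\in B_k}$.

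*Step 1: counting slabs.* Keep only those $i$ for which $\psi_i(t_0+Ru)$ is not identically zero on $\{|u|\le2\}$. Their inputs are near the sets $M_y$, so $|a_i|\ge c$. Put

$$e_i=a_i/|a_i|,\qquad o_i=m\,r(t_0/m,z_i^+)/(R|a_i|).$$

Then $\psi_i(t_0+Ru)=\pm\mathbf 1_{I_i}(e_i\cdot u)$, where $I_i$ is an interval with endpoint $o_i$. By (D1) and (D2), its length is at most $Cms/R\le\theta$. Also $|o_i|\le3$.

Let $D_{il}=\min_\pm|(e_i,o_i)\pm(e_l,o_l)|$. Since $\pi(z_l^+)=(e_l,\ e_l\cdot t_0/m+o_lR/m)$, condition 3 of Assumption 1 places the inputs with $D_{il}\le\varrho$ in one ball of radius $C\varrho$ for each label. Their values of $r/|a|$ lie in two intervals of length $2\varrho R/m$. We have $|B_k|R/m\le2Lw^2/\theta$ and $w^2\theta^{d-1}\ge1$. So (B2) gives

$$\#\{l:D_{il}\le\varrho\}\le CLw^2\varrho^d/\theta\qquad(\varrho\ge\theta). \tag{D3}$$

In particular, at most $CLw^2/\theta$ indices are kept.

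*Step 2: almost orthogonality.* Let $\Theta=\Lambda\theta$. Let $q_i$ be the orthogonal projection of $\mathbf 1_{I_i}$ onto polynomials of degree at most $d$ in $L^2[o_i-\Theta,o_i+\Theta]$, extended by zero. Put $h_i=\mathbf 1_{I_i}-q_i$. By scaling, $|q_i|\le C/\Lambda$. Thus

$$\|q_i\|_2^2\le C\theta/\Lambda,\qquad \|h_i\|_\infty\le C,\qquad\|h_i\|_1\le C\theta.$$

We claim that the Gram matrix $K_{il}=\int h_i(e_i\cdot u)h_l(e_l\cdot u)\chi(u)\,du$ satisfies

$$|K_{il}|\le C\theta\min\{1,(\Theta/D_{il})^{d+1}\}. \tag{D4}$$

Only the case $D_{il}\ge4\Theta$ needs proof. If the integrand is nonzero somewhere, then $|o_i\pm o_l|\le2|e_i\pm e_l|+2\Theta$ for both signs. Hence $|e_i\pm e_l|\ge D_{il}/6$, and there is a unit vector $v\perp e_l$ with $|v\cdot e_i|\ge D_{il}/9$.

On each line parallel to $v$, the factor $h_l$ is constant. The factor $h_i$ is supported in an interval of length $18\Theta/D_{il}$ and annihilates polynomials of degree $d$. Subtracting a Taylor polynomial of $\chi$ bounds the line integral of $h_i\chi$ by $C(\Theta/D_{il})^{d+1}$. Integrating $|h_l|$ over the lines that meet the support of $\chi$ proves (D4).

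Summing over dyadic values of $D_{il}$ with (D3) bounds every absolute row sum of $K$. Therefore

$$\|K\|\le CLw^2\Theta^d. \tag{D5}$$

*Step 3: concentration.* Write $Z_k(t_0+Ru)/w=X(u)+X'(u)$, where $X$ uses the functions $h_i$ and $X'$ uses the $q_i$. For uniform signs,

$$\mathbb E\int|X'|^2\chi\le CL/\Lambda. \tag{D6}$$

For a measurable family $\varphi_u\in\mathcal T$, let $\Xi(\omega)=\int\varphi_u(X(u))\chi(u)\,du$. By Taylor's formula, reversing $\omega_i$ changes $\Xi$ by at most

$$\frac Cw\Big|\int\nabla\varphi_u(X(u))\,h_i(e_i\cdot u)\chi(u)\,du\Big|+\frac{C\theta}{w^2}.$$

By (D5), for every $\omega$ the squares of these changes sum to at most

$$C\|K\|/w^2+CL\theta/w^2\le CL\Theta^d=:v_0.$$

Any function on the cube with this property satisfies $\mathbb P(\Xi>\mathbb E\Xi+t)\le e^{-t^2/(2v_0)}$ [13, Theorem 6.7]. The expected maximum of $2^{pS}$ such centered functions is therefore at most $C\sqrt{v_0pS}\le CL/\Lambda$.

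For each part $A$ of the partition and each $u$, choose $\varphi_u^A\in\mathcal T$ to nearly maximize $\mathbb E[\varphi(X(u))\mid A]-\mathbb E\varphi(X(u))$. A countable dense subset of $\mathcal T$ makes this choice measurable. Apply the maximal bound to the resulting functions $\Xi^A$. It shows that the distance $\mathsf d$ between the conditional and unconditional laws of $X(u)$, averaged over $A$ and $u$, is at most $CL/\Lambda$.

By (D6), restoring $X'$ in both laws costs at most $C\sqrt{L/\Lambda}$ on average. Lemma 5 completes the proof. ∎

### Appendix D.4 Elimination of the passes

For $j<p$, let $\Pi_j$ be the list of memory states at block boundaries up to the start of group $j$ in pass $j+1$. Let $\Pi_p$ be the complete list, including the final state. A block of group $j$ has been read exactly $j$ times in $\Pi_j$. For $j\ge1$, these readings already appear in $\Pi_{j-1}$, because group $j$ precedes group $j-1$.

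Let $\tau_j^2$ be $w_*^2$ plus the sum of $w_k^2$ over group $j$. Then $n_j/2\le\tau_j\le2n_j$.

**Lemma 7.** Let $0\le j\le p$, and let $f:\mathbb R^N\to[0,1]$ be a measurable function determined by $(\mathcal B,\Pi_j)$. Then

$$\mathbb Ef(V_j+w_*G)\le\mathbb Ef(V_{j-1}+\tau_jG)+C(j+1)L^{-3}.$$

*Proof.* Let group $j$ consist of the blocks $k_0<k\le k_1$, so that $T_{k_0}=V_j$ and $T_{k_1}=V_{j-1}$. Put

$$\lambda_k^2=w_*^2+\sum_{k_0<l\le k}w_l^2,\qquad f_k(t)=\mathbb E_Gf(t+\lambda_kG).$$

Since $\lambda_{k-1}\ge w_k/2$, the function $f_{k-1}(t+w_k\,\cdot)$ belongs to $C\mathcal T$. Also $f_k(t)=\mathbb E_Gf_{k-1}(t+w_kG)$. By Lemma 4,

$$\mathbb E\big|f_{k-1}(T_{k-1})-f_{k-1}(T_k+Z_k(V'))\big|\le CL/\Lambda.$$

Let $\mathcal F$ be generated by $\mathcal B$, $\Pi_j$, $G'$ and the signs of groups $0,\dots,j-1$. Given $\mathcal F$ and all signs outside $B_k$, the quantities $f$, $T_k$ and $V'$ are fixed, and the signs in $B_k$ are uniform on $A_k$. Since $\Delta_k(V')$ is $\mathcal F$-measurable,

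$$\mathbb E\big[f_{k-1}(T_k+Z_k(V'))-f_k(T_k)\mid\mathcal F\big]\le C\Delta_k(V').$$

Sum over the group. The conditional expectation of $f_{k_0}(V_j)-f_{k_1}(V_{j-1})$ is also at most $1$, so

$$\mathbb Ef_{k_0}(V_j)-\mathbb Ef_{k_1}(V_{j-1})\le\mathbb E\tilde f(V')+CL^2/\Lambda,\qquad \tilde f=\min\Big\{1,\ C\sum_{k_0<k\le k_1}\Delta_k\Big\}. \tag{D7}$$

For $j=0$, each $A_k$ is the whole cube, and Lemma 5 proves the claim.

For $j\ge1$, the function $\tilde f$ is determined by $(\mathcal B,\Pi_{j-1})$. By induction,

$$\mathbb E\tilde f(V')\le\mathbb E\tilde f(V_{j-2}+\tau_{j-1}G)+CjL^{-3}.$$

With $R=Ln_{j-1}$, the vector $\tau_{j-1}G/R$ leaves the unit ball with probability at most $e^{-cL^2}$. On that ball its density is at most $CL^N\chi$. By Lemma 6, the expectation on the right is at most $CL^{N+2}\Lambda^{-1/2}=CL^{-3}$. Together with (D7), this shows that each induction step adds at most $CL^{-3}$. ∎

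*Proof.* [Proof of Theorem 1(c)] The output $\tilde\mu$ is determined by $(\mathcal B,\Pi_p)$. Apply Lemma 7 with $j=p$ and $f(t)=\mathbf 1\{|t-m\tilde\mu|\le2n_p/L\}$. Since $\tau_p\ge n_p/2$, the right side is at most $C/L$. By (D1), $|w_*G|\le n_p/L$ w.h.p. Therefore

$$\mathbb P\big(m|\tilde\mu-\hat\mu|\le n_p/L\big)\le C/L.$$

Outside this event, (B5) and convexity show that w.h.p. the error is at least $c\,n_p^2/(Lm)^2$. This exceeds $m^{-2}$ because $n_p\ge\Lambda^3$. It exceeds $L^{-C}\varepsilon_p(S)$ by (C1) and the choice of $\theta$. ∎

## Appendix E The median of a randomly ordered stream

For the median, the upper bound can be attained by comparisons alone, so no assumption on the values is needed. The shrinking windows below follow [2,3]. The additional step is to interpolate the counts of early epochs from those of the last one.

**Theorem 2.** Let $m$ distinct integers from $\{0,\dots,m^4\}$ arrive in uniformly random order. The least memory that finds their median in $p$ passes, with probability at least $2/3$ for every such set, is $m^{1/(2^{p+1}-2)}$ up to a factor $L^{O(1)}$.

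*Proof.* For the lower bound, round i.i.d. uniform samples from $[0,1]$ to multiples of $m^{-4}$. They are distinct with probability $1-o(1)$, and their median has error at most $m^{-4}$ in (A1). Apply Theorem 1(c) with $d=1$.

For a comparison algorithm, we may assume that the values are i.i.d. uniform. Let $M$ be their median. W.h.p., any $t$ consecutive items include

$$t|I|+O(\sqrt{Lt|I|}+L) \tag{E1}$$

values in any interval $I$. We work on this event and put $K=\lceil LS_p\rceil$.

Before each pass, we hold endpoints $u\le M\le u'$ with $m(u'-u)\le n^2/L$, and an estimate of $M-u$ with error at most $n/m$. Initially the endpoints are the sentinels $0,1$, the estimate is $1/2$, and $n=L\sqrt m$.

Divide the pass into $O(L)$ epochs of roughly doubling lengths $t_k$, starting from a constant and ending with at least $m/2$. Put $h_k=n/\sqrt{mt_k}+L/t_k$. Epoch $k$ has a window $W_k$ containing $M$, with $W_1=W_2=[u,u']$. The initial splitters are $u,u'$.

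During an epoch, count the items below each splitter stored before it began. Also store the first $\lceil KL\rceil$ items falling in $W_k$, or all of them if there are fewer, as new splitters. By (E1), they cut $W_k$ into gaps of length at most $C(|W_k|/K+L/t_k)$.

After epoch $k+1$, the counts determine $x-M$ to within $Ch_{k+1}$ for these splitters $x$. Let $W_{k+2}$ lie between the nearest ones certified to be on either side of $M$, with the endpoints of $W_k$ allowed. Since $K\ge L$, induction gives $|W_k|\le Ch_k$.

Now let $x\in\bigcap_kW_k$ be a splitter counted in the last epoch. Let $x_k$ be the largest splitter not exceeding $x$ that was counted in epoch $k$. Then $t_k(x-x_k)\le C(n/K+L)$. Estimate the number of epoch-$k$ items in $(x_k,x]$ by rescaling the count of this interval in the last epoch. By (E1), this gives the rank of $x$ in the whole stream to within $Cn'/L$, where

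$$n'=L^3(\sqrt{n/K}+1).$$

Choose as new endpoints the nearest such splitters certified to be on either side of $M$, with the endpoints of $\bigcap_kW_k$ allowed. Then

$$m(u'-u)\le C(n'/L+n/K+L)\le n'^2/L^2.$$

By (E1), the estimated rank of $u$ gives $M-u$ to within $n'/m$. So the invariant holds with $n'$ in place of $n$, and the pass uses $KL^{O(1)}$ bits.

By (C1) with $\theta=1/S_p$, we have $n\le L^7S_p$ after $p-1$ passes. In the final pass, also keep every item that falls in its epoch's window, and count the items below the window. At most $C(n+L^2)$ items are kept. Every discarded item lies on a known side of $M$, so the median is determined by its rank among the kept items. ∎

**References**

1 S. Yu, Z. Han, Y. Tang, C. Wu. Neural network equivalent model for highly efficient massive data classification. Science China Information Sciences, supplementary file.

2 J. I. Munro, M. S. Paterson. Selection and sorting with limited storage. Theoretical Computer Science, 1980, 12(3): 315-323.

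3 S. Guha, A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. SIAM Journal on Computing, 2009, 38(5): 2044-2059.

4 A. Chakrabarti, T. S. Jayram, M. Pătraşcu. Tight lower bounds for selection in randomly ordered streams. Proceedings of SODA, 2008.

5 A. Chakrabarti, G. Cormode, A. McGregor. Robust lower bounds for communication and stream computation. Theory of Computing, 2016, 12(10).

6 A. McGregor, P. Valiant. The shifting sands algorithm. Proceedings of SODA, 2012.

7 S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. arXiv preprint arXiv:1903.05617, 2019.

8 S. Portnoy, R. Koenker. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. Statistical Science, 1997, 12(4): 279-300.

9 X. Chen, W. Liu, Y. Zhang. Quantile regression under memory constraint. The Annals of Statistics, 2019, 47(6): 3244-3273.

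10 X. Wang, Z. Yang, X. Chen, W. Liu. Distributed inference for linear support vector machine. Journal of Machine Learning Research, 2019, 20(113).

11 J.-Y. Koo, Y. Lee, Y. Kim, C. Park. A Bahadur representation of the linear support vector machine. Journal of Machine Learning Research, 2008, 9: 1343-1368.

12 L. Greengard, J. Strain. The fast Gauss transform. SIAM Journal on Scientific and Statistical Computing, 1991, 12(1): 79-94.

13 S. Boucheron, G. Lugosi, P. Massart. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, 2013.
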